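# Tight Approximation Bounds for Optimal Portfolios of Strategies in Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a large game can replace the opponent's strategy space with a small portfolio and accept some exploitability in return. Drabent, Kubíček and Lisý showed that it is NP-hard to decide whether a portfolio of a given size can have exploitability below $1/(2n)$, where $n$ is the number of the opponent's actions. We determine how well this problem can be approximated. Let the payoffs lie in $[0,1]$. For pure portfolios, it is NP-hard to tell exploitability $0$ from $1-2^{-n}$, under every equilibrium selection rule and even if the size may grow from $n^\delta$ to almost $n$. Mixed portfolios behave differently. In every $n\times n$ game, we construct in polynomial time a mixed portfolio of size $k$ with pessimistic exploitability at most $17\ln n/\sqrt k$. For $k=n^\gamma$, improving on this by more than a constant factor is NP-hard, even when a much smaller portfolio has exploitability $0$. The reduction is deterministic for $\gamma<1/2$ and randomized for $1/2\le\gamma<1$.

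## 1 Introduction

Depth-limited solvers for imperfect-information games often model the opponent by a few representative strategies (Brown, Sandholm, and Amos 2018). Drabent, Kubíček, and Lisý (2025) turned the choice of this portfolio into an optimization problem. Player 1 solves the game in which Player 2 is confined to the portfolio, and the resulting strategy is judged by its exploitability in the full game. Their main result, their Theorem 5, is that deciding whether size $k$ allows exploitability below $1/(2n)$ is NP-hard.

This threshold vanishes as the game grows, so several questions stay open. Can a nearly optimal portfolio be found efficiently? Does it help to allow a larger one? Does it help to allow mixed strategies?

We answer these questions for games with $m$ rows, $n$ columns and payoff range $\Delta$.

1. **We characterize optimal mixed portfolios.** Under pessimistic selection, size $k$ corresponds exactly to the efficient faces of dimension below $k$ of the convex hull of the rows (Theorem 5).
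2. **We prove that pure portfolios admit essentially no approximation.** The hardness gap grows from $1/(2n)$ to $(1-2^{-n})\Delta$, and it survives enlarging the portfolio from $n^\delta$ to any size below $n-n^\delta$ (Theorem 7).
3. **We construct good mixed portfolios in every game.** A deterministic polynomial-time algorithm achieves exploitability $17\Delta\sqrt{\ln m\ln n/k}$ (Theorem 11).
4. **We prove matching hardness.** For $m=n$ and $k=n^\gamma$, this guarantee is optimal up to a constant factor, even in games that have a tiny portfolio with exploitability $0$ (Theorem 8).
5. **We determine the cost of a fixed accuracy.** Error $\epsilon\Delta$ is achievable in time $n^{O(\ln n/\epsilon^2)}$ when $m=n$. Under Gap-ETH, the order of this exponent is optimal (Theorems 9 and 12).

## 2 Related Work

The closest work is that of Drabent, Kubíček, and Lisý (2025), whose definitions we use. Their hardness argument selects pure strategies in the set cover game of Gilboa and Zemel (1989). They also give games in which every portfolio of size $k$ has pessimistic exploitability at least $\frac{n-k}{nk}\Delta$. Their constructions use mixed-integer programs, with guarantees that depend on the instance. We know of no stronger earlier bounds for this problem.

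Another line of work limits the support of the player's *own* strategy (Babichenko, Barman, and Peretz 2013; Afiouni et al. 2024), or scores a population by its best mixture (Zhang et al. 2026). In that setting, sampling gives good solutions of logarithmic size (Althöfer 1994; Lipton, Markakis, and Mehta 2003). A portfolio limits the *opponent* and controls Player 1's strategy only indirectly, so these results do not transfer. We do reuse their sampling step in Theorem 12. Zhang and Sandholm (2020) prove logarithmic inapproximability for the size of equilibrium certificates in game trees.

Figiel, Lindenstrauss, and Milman (1977) proved that a symmetric $d$-polytope with $m$ vertices and $n$ facets has $d=O(\ln m\ln n)$. Theorem 11 can be read as an algorithmic extension of their inequality. Our hard games start from the Hanner polytopes that make it tight (see Milo 2025). We combine these with four-wise independent signs (Alon, Babai, and Itai 1986) and the conflict graph of Feige et al. (1996).

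Our algorithm borrows the idea of a walk through faces, guided by an exponential potential, from discrepancy minimization (Lovett and Meka 2015; Levy, Ramadas, and Rothvoss 2017). Its use of an entropy term to measure progress is in the spirit of Eldan (2020).

## 3 Preliminaries

A **two-player zero-sum game** is a rational matrix $U$ with $m\ge2$ rows $U_1,\dots,U_m$ and $n\ge2$ columns. Player 1 chooses a row and maximizes. The **payoff range** $\Delta>0$ is the largest entry minus the smallest. A mixed strategy $x$ of Player 1 has **payoff vector** $xU\in\mathbb R^n$. We write $s(r)=\min_j r_j$, so the **game value** is $v=\max_x s(xU)$. The all-ones vector is $\mathbf 1$, and $|a|$ is the Euclidean norm of a vector $a$.

A **face** of a polytope is the set of maximizers of a linear function. The polytope is a face of itself. The **carrier** of a point is the smallest face containing it, and the point lies in its relative interior. We write $L(F)$ for the span of the differences of points of a face $F$.

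A 3-CNF formula with $\ell$ clauses is **$\rho$-far** if every assignment violates at least $\rho\ell$ clauses. By the PCP theorem (Arora et al. 1998), there is $\rho>0$ for which it is NP-hard to distinguish satisfiable formulas from $\rho$-far ones. The hypothesis **Gap-ETH** (Dinur 2016; Manurangsi and Raghavendra 2017) states that, for some $\rho,c_0>0$, this cannot be done in time $O(2^{c_0\ell})$. Only Theorem 9 assumes it.

## 4 Portfolios

**Definition 1.** A *(mixed) portfolio* is a nonempty finite set $P$ of mixed strategies of Player 2. It is *pure* if all its members are columns. In the *restricted game*, Player 2 may only mix over $P$. Player 1's equilibrium strategies in that game form the set
$$X(P)=\arg\max_x\ \min_{y\in P}\ \langle xU,y\rangle .$$

**Definition 2.** The *exploitability* of $P$ is $v-s(xU)$, where a selection rule picks $x\in X(P)$. The *pessimistic* rule maximizes this quantity and the *optimistic* rule minimizes it. The *maxent* rule picks the $x$ of largest entropy. We denote the results by $ex_{PES}(P)$, $ex_{OPT}(P)$ and $ex_{ME}(P)$. We call a game *$k$-perfect* if it has a pure portfolio of size at most $k$ with $ex_{PES}=0$.

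Every rule gives a value between $ex_{OPT}$ and $ex_{PES}$. Both extremes can be computed with $O(n)$ linear programs, since $X(P)$ is a polytope. Our hardness results for decision problems therefore also apply to finding portfolios.

### 4.1 Portfolios and Faces

**Definition 3.** The *payoff polytope* is $R=\operatorname{conv}\{U_1,\dots,U_m\}$. A face of $R$ is *efficient* if it equals $\arg\max_{r\in R}\langle r,y\rangle$ for a mixed strategy $y$ whose entries are all positive.

We represent a face by the set $I$ of indices of the rows in it. A point $p\in R$ is *undominated* if no other $r\in R$ satisfies $r\ge p$. The following facts are standard, and the second goes back to Arrow, Barankin, and Blackwell (1953).

**Observation 4.** *(a) Every face of an efficient face is efficient. (b) The carrier of an undominated point is efficient. (c) In polynomial time one can compute carriers, test efficiency and find the strategy $y$ of Definition 3.*

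*Proof.* (a) Suppose $y>0$ exposes $F$ in $R$, and $y'$ exposes $F'\subseteq F$ in $R$. For small $t>0$, the vector $y+ty'$ is positive and exposes $F'$.

(b) The point $p$ solves $\max\{\langle r,\mathbf 1\rangle: r\in R,\ r\ge p\}$. By linear programming duality, it maximizes $\langle\cdot,\mathbf 1+\mu\rangle$ over $R$ for some $\mu\ge0$. Now apply (a).

(c) Row $i$ lies in the carrier of $p$ exactly when some strategy $x$ has $xU=p$ and $x_i>0$. A nonempty set $I$ represents an efficient face exactly when there are $y\ge\mathbf 1$ and $\kappa$ with $\langle U_i,y\rangle=\kappa$ on $I$ and $\langle U_i,y\rangle\le\kappa-1$ off $I$. Both tests are linear programs. ∎

**Theorem 5.** *The least pessimistic exploitability of a mixed portfolio of size at most $k$ equals*
$$v-\max\{s(p): p\text{ lies in an efficient face of dimension at most }k-1\}.$$
*More precisely:*

*(a) If $|P|\le k$, then some $x\in X(P)$ has its payoff vector in such a face.*

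*(b) Given such a face $F_0$, one can compute in polynomial time a portfolio of size at most $k$ with $ex_{PES}=v-\max_{F_0}s$.*

*Proof.* (a) Let $v_P$ be the value of the restricted game. The payoff vectors of $X(P)$ form the polytope
$$Z=\{r\in R:\langle r,y\rangle\ge v_P\text{ for all }y\in P\}.$$
Choose a vertex $p$ of $Z$ with the largest coordinate sum. Any $r\in R$ with $r\ge p$ lies in $Z$, so $p$ is undominated and its carrier $F$ is efficient.

Let $\bar y=\sum_{y\in P}\mu_y y$ be an equilibrium strategy of Player 2 in the restricted game. The point $p$ maximizes $\langle\cdot,\bar y\rangle$ over $R$, so $\bar y\perp L(F)$. Hence the map $h\mapsto(\langle h,y\rangle)_{y\in P}$ sends $L(F)$ into the hyperplane $\mu^\perp$. This map is injective, because a nonzero $h$ in its kernel would give $p\pm th\in Z$ for small $t$. Thus $\dim F\le k-1$.

(b) Let $p$ maximize $s$ over $F_0$. Its carrier $F$ is efficient and has dimension $d\le k-1$. Let the strategy $y>0$ expose $F$, and put $\kappa=\langle p,y\rangle$. We claim that
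$$L(F)\cap\operatorname{span}\{\mathbf 1,p\}=\{0\}.\tag{1}$$
A vector in this intersection is orthogonal to $y$, so it is a multiple of $\kappa\mathbf 1-p$. If it is nonzero, then $p$ is not a constant vector, and so $\kappa>s(p)$. For small $t>0$, the point $(1-t)p+t\kappa\mathbf 1$ then lies in $F$ and has a larger value of $s$. This contradiction proves (1).

By (1), every linear functional on $L(F)$ has the form $\langle\cdot,w\rangle$ with $w\perp\mathbf 1$ and $w\perp p$. Choose such vectors $w_1,\dots,w_d$ representing a basis of these functionals, and put $w_0=-\sum_{z\ge1}w_z$. For a small rational $t>0$, the vectors $y+tw_0,\dots,y+tw_d$ are mixed strategies. Let $P$ consist of them.

The point $p$ earns $\kappa$ against every member of $P$. Suppose $r\in R$ earns at least $\kappa$ against every member. The members average to $y$, so $r\in F$ and all these payoffs equal $\kappa$. Then $\langle r-p,w_z\rangle=0$ for every $z$, which gives $r=p$. Thus every $x\in X(P)$ has payoff vector $p$. The construction uses only linear programming and linear algebra. ∎

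Requiring size exactly $k$ changes nothing. If $d\ge1$, pad $P$ with convex combinations of its members. If $d=0$, pad it with nearby strategies that expose the same vertex.

### 4.2 The Role of Equilibrium Selection

For mixed portfolios we concentrate on the pessimistic rule. Under the other two rules, two strategies always suffice.

**Proposition 6.** *Every game has a mixed portfolio of size $1$ with $ex_{OPT}=0$. It also has one of size at most $2$, possibly with irrational probabilities, with $ex_{ME}=0$.*

The proof is in Appendix A.

## 5 The Hardness of Approximate Portfolio Selection

We treat pure portfolios first and mixed portfolios second. We then draw a consequence that needs no complexity assumption.

### 5.1 Computational Complexity of Pure Portfolios

**Theorem 7.** *For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish the following cases.*

- *Yes: the game is $n^\delta$-perfect.*
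- *No: every pure portfolio of size less than $n-n^\delta$ has $ex_{OPT}\ge(1-2^{-n})\Delta$.*

The Yes case is pessimistic and the No case is optimistic, so the theorem covers every selection rule. Little room is left in either parameter: exploitability never exceeds $\Delta$, and the portfolio of all $n$ columns has exploitability $0$.

*Proof.* Take a 3-CNF formula with $k$ variables and $\ell$ clauses. Set
$$n=(4k)^{\lceil1/\delta\rceil},\quad D=n-2k,\quad B=k(D+1),\quad H=B+\ell,\quad M=2^nnBH .$$
Then $2k\le n^\delta$. The columns are the $2k$ literals and $D$ dummies. There are three kinds of rows.

- The *literal row* $a$ earns $B$ against column $a$. It earns $-B$ against column $\neg a$ and against every dummy, and $0$ elsewhere.
- The *clause row* $i\in\{1,\dots,\ell\}$ earns $-M$ against the literals of clause $i$ and against every dummy. It earns $B+i$ elsewhere.
- The *dummy row* $j\in\{1,\dots,D\}$ earns $-M$ against dummy $j$, and $j$ elsewhere.

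A pure portfolio $P$ *punishes* a row if that row has an entry $-M$ in a column of $P$. If a mixture gives every column of $P$ weight at least $1/(2nB)$, then a punished row earns at most $H-M/(2nB)<-B$ against it.

Every mixture of literal rows guarantees $-B$, and the uniform mixture of dummy columns holds every row to $-B$. Hence $v=-B$, and all mixtures of literal rows are optimal. Playing a single clause row or dummy row has exploitability $M-B$, and
$$\frac{M-B}{\Delta}\ge\frac{M-B}{M+H}\ge1-\frac{2H}{M}\ge1-2^{-n}.$$

*Satisfiable formulas.* Let $P$ consist of the $k$ true literals of a satisfying assignment. It punishes all clause rows. Against the uniform mixture of $P$, the true literal rows earn $D+1$ and all other rows earn less. The uniform mixture of the true literal rows earns $D+1$ against each column of $P$. These two mixtures form an equilibrium of the restricted game. Every $x\in X(P)$ therefore uses only literal rows, and $ex_{PES}(P)=0$.

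*Unsatisfiable formulas.* Let $|P|<n-n^\delta\le D$. We find a clause or dummy row that is constant on $P$ and is the unique best response to some mixture $y$ of $P$. Such a row forms an equilibrium with $y$ and is the only member of $X(P)$, which proves the No case.

If some clause row is unpunished, take the one with the largest index and let $y$ be uniform. It earns more than the other clause rows. It also earns more than $B$, while literal and dummy rows earn at most $B$.

Otherwise $P$ punishes every clause row. As the formula is unsatisfiable, $P$ contains a dummy or a pair of opposite literals. Let $y_0$ be that dummy or the uniform mixture of that pair. Literal rows earn at most $0$ against $y_0$. Let $y$ play uniformly on $P$ with probability $1/(2B)$, and play $y_0$ otherwise. Against $y$, literal rows earn at most $1/2$ and punished rows earn a negative amount. Let $j$ be the largest index of a dummy missing from $P$. Dummy row $j$ earns $j\ge1$ and is the unique best response. ∎

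Large numbers are not essential. Taking $M=4nBH$ gives polynomially bounded integer payoffs and a gap of $(1-1/n)\Delta$.

### 5.2 Computational Complexity of Mixed Portfolios

**Theorem 8.** *Fix $0<\delta\le\gamma<1$. There is $c=c(\gamma)>0$ such that, for $n\times n$ games, it is NP-hard to distinguish the following cases.*

- *Yes: the game is $n^\delta$-perfect.*
- *No: every mixed portfolio of size at most $n^\gamma$ has $ex_{PES}\ge c\,\Delta\ln n/\sqrt{n^\gamma}$.*

*The reduction is deterministic for $\gamma<1/2$. For $\gamma\ge1/2$ it is randomized: it is always correct on Yes inputs, and correct with probability at least $2/3$ on No inputs.*

Theorem 11 will show that this gap has the largest possible order. At constant exploitability, the same construction gives the following.

**Theorem 9.** *Assume Gap-ETH. There is $c>0$ such that, for every fixed $\epsilon\in(0,c)$, no algorithm with running time $O(n^{c\ln n/\epsilon^2})$ distinguishes the following cases for $n\times n$ games.*

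- *Yes: the game is $(\ln n/\epsilon^2)$-perfect.*
- *No: every mixed portfolio of size at most $c\ln^2n/\epsilon^2$ has $ex_{PES}\ge\epsilon\Delta$.*

**Proof sketch.** By Theorem 5, it suffices to control the low-dimensional faces. We create a row for each partial assignment that satisfies a group of clauses. Around the midpoint of each conflicting pair of rows, we place a copy of a high-dimensional polytope whose boundary points are all exploitable. A low-dimensional face cannot contain a conflicting pair, because it would then contain the whole copy. Each of its points must therefore either neglect many groups or put substantial weight on exploitable boundary points. The full proofs are in Appendices B and C.

### 5.3 Game Structure

The construction also strengthens the lower bound $\frac{n-k}{nk}\Delta$ of Drabent, Kubíček, and Lisý.

**Observation 10.** *Fix $\gamma\in(0,1)$. For all large $n$, there is an $n\times n$ game in which every mixed portfolio of size at most $k=n^\gamma$ has $ex_{PES}\ge c(\gamma)\,\Delta\ln n/\sqrt k$.*

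To see this, apply the construction for Theorem 8 to the $\frac12$-far formula $(a)\wedge(\neg a)$.

## 6 Towards Optimal Mixed Portfolios

We now give two algorithms that match these lower bounds. Each finds a suitable face and then applies Theorem 5(b).

### 6.1 Constructing Portfolios with Quality Guarantees via Faces

**Theorem 11.** *Given a game and an integer $k\ge1$, a deterministic polynomial-time algorithm finds a mixed portfolio $P$ of size at most $k$ with*
$$ex_{PES}(P)\le17\,\Delta\sqrt{\frac{\ln m\,\ln n}{k}} .$$

**Proof sketch.** We start at an undominated optimal payoff vector and walk inside its carrier. When the walk reaches the boundary, we pass to a smaller face. A potential function bounds the exploitability throughout. While the dimension is at least $k$, the potential has negative curvature in some direction, so the walk can continue without raising it. The full proof, including the bit complexity, is in Appendix D.

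Thus $O(\ln m\ln n/\epsilon^2)$ mixed strategies always suffice for exploitability $\epsilon\Delta$. By Theorem 9, no polynomial-time algorithm improves the order of this size in square games under Gap-ETH, even when a much smaller perfect portfolio exists.

The theorem also contains the Figiel–Lindenstrauss–Milman inequality. Take a symmetric $d$-polytope with vertices $a_i$ and facets $\langle\cdot,\sigma_j\rangle=1$, and set $U_{ij}=\langle a_i,\sigma_j\rangle$. Then $v=0$, $\Delta=2$, and $s=-1$ on every proper face of $R$. Theorems 5 and 11 with $k=d$ give $d\le34^2\ln m\ln n$.

### 6.2 Approximating the Optimal Portfolio

**Theorem 12.** *Deciding whether some mixed portfolio of size at most $k$ has $ex_{PES}$ at most a given rational number is NP-complete. An optimal mixed portfolio can be found in time $m^k$ times a polynomial. One within $\epsilon\Delta$ of optimal can be found in time $m^{\lceil\ln n/\epsilon^2\rceil}$ times a polynomial.*

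*Proof.* By Theorem 5 and Observation 4, the row set of a face is a certificate that can be checked in polynomial time. Hardness follows from Theorem 8 with $\gamma<1/2$.

Let $T=\min\{k,\lceil\ln n/\epsilon^2\rceil\}$, or $T=k$ for the exact algorithm. For every $T$-tuple of rows, compute the carrier of its average. Keep the carriers that are efficient and have dimension below $k$. Apply Theorem 5(b) to each and return the best portfolio.

Let the point $p$ and the face $F$ attain the maximum in Theorem 5. Any tuple of rows in $F$ yields a face of $F$, which is kept. If $T=k$, Carathéodory's theorem writes $p$ as a mixture of $k$ rows in $F$, with repetitions allowed. The carrier of their average contains $p$, so the result is optimal.

If $T<k$, write $p=xU$ and sample $T$ rows independently from $x$. They all lie in $F$. By Hoeffding's inequality, their average falls more than $\epsilon\Delta$ below $p$ in some coordinate with probability at most $ne^{-2T\epsilon^2}<1$. Hence some kept face contains a point $r$ with $s(r)\ge s(p)-\epsilon\Delta$. ∎

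## 7 Conclusions

We strengthened the NP-hardness of portfolio selection to tight bounds on its approximability. For pure portfolios, essentially no guarantee is possible in polynomial time unless P = NP. For mixed portfolios of size $k=n^\gamma$ in square games, the best error achievable in polynomial time under pessimistic selection is $\Theta(\Delta\ln n/\sqrt k)$. This assumes P ≠ NP for $\gamma<1/2$ and NP ⊄ BPP for larger $\gamma$.

Our algorithms read the whole payoff matrix. The strategies they return may be very close to one another, and the guarantees concern exact equilibria of the restricted game. It remains open what can be achieved when that game is solved only approximately, for example by a fixed number of regret matching steps.

## A Proof of Proposition 6

If $(x^*,y^*)$ is an equilibrium of the full game, then $x^*\in X(\{y^*\})$. This proves the optimistic claim.

For the maxent claim, take an undominated $p\in R$ with $s(p)=v$. Let $F$ be its carrier, with row set $I$ and exposing strategy $y>0$. Let $\bar x$ have the largest entropy among strategies with payoff vector $p$. Some such strategy has support exactly $I$, and entropy has infinite slope at zero, so $\bar x$ has support $I$. The Lagrange conditions show that $\ln\bar x_i$ is an affine function of $U_i$ on $I$.

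Since $p$ maximizes $s$ over $F$, equation (1) applies. Hence there are a constant $C$ and a vector $w$ orthogonal to $\mathbf 1$ and $p$ such that
$$\ln\bar x_i=\langle U_i,w\rangle-C\qquad(i\in I).$$
Put $P=\{y+tw,\ y-tw\}$ for a small $t>0$. As in Theorem 5(b), $X(P)$ consists of the strategies $x$ supported on $I$ with $\langle xU,w\rangle=0$. By Gibbs' inequality, the entropy of such an $x$ is at most $-\sum_ix_i\ln\bar x_i=C$, with equality only for $x=\bar x$. The maxent rule therefore selects $\bar x$, which is optimal in the full game. ∎

## B Construction of the Hard Games

Throughout, $b\ge4$ is a power of $4$ and $q$ is a power of $2$. The entrywise product is denoted by $\circ$. The vector $a\otimes g$ consists of the blocks $a_1g,a_2g,\dots$. For a finite set $\mathcal X=-\mathcal X$, we write $\|w\|_{\mathcal X}=\max_{a\in\mathcal X}\langle a,w\rangle$.

**Proposition 13.** *In time polynomial in $b$, one can compute a list $\mathcal G$ of $b^2$ vectors in $\{\pm1\}^b$ and a vector $f\in\{\pm1\}^b$ such that*
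$$\mathbb E_{g\in\mathcal G}|\langle g,a\rangle|\ge|a|/2\quad\text{for all }a\in\mathbb R^b,\tag{2}$$
$$|\langle g,f\circ g'\rangle|\le4\sqrt b\quad\text{for all }g,g'\in\mathcal G.\tag{3}$$
*A list of $10^4b$ independent uniform samples from $\mathcal G$ always satisfies (3), and satisfies (2) with probability at least $2/3$.*

*Proof.* Index the coordinates by the field $\mathbb F_b$, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathcal G$ list the vectors $g(x)=\chi(\alpha x+\beta x^3)$ for $\alpha,\beta\in\mathbb F_b$. Let $f(x)=\chi(x^5)$.

Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) states that $|\sum_x\chi(\pi(x))|\le(\deg\pi-1)\sqrt b$ for every polynomial $\pi$ of odd degree. This gives (3).

Distinct coordinates of a random $g$ are uncorrelated, so $\mathbb E\langle g,a\rangle^2=|a|^2$. The expectation of $g(x_1)g(x_2)g(x_3)g(x_4)$ is $1$ if $\sum x_i=\sum x_i^3=0$, and is $0$ otherwise. When $\sum x_i=0$, we have
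$$\sum x_i^3=(x_1+x_2)(x_1+x_3)(x_2+x_3).$$
So the expectation is nonzero only if the four indices form two equal pairs. Hence $\mathbb E\langle g,a\rangle^4\le3|a|^4$, and Hölder's inequality gives $\mathbb E|\langle g,a\rangle|\ge|a|/\sqrt3$.

For samples $g_1,\dots,g_N$ with $N=10^4b$, put
$$Z=\sup_{|a|\le1}\Big(\mathbb E|\langle g,a\rangle|-\frac1N\sum_i|\langle g_i,a\rangle|\Big)\ge0 .$$
Let $\epsilon_i$ be independent uniform signs. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give
$$\mathbb EZ\le2\,\mathbb E\sup_{|a|\le1}\frac1N\sum_i\epsilon_i\langle g_i,a\rangle\le2\sqrt{b/N}=0.02 .$$
By Markov's inequality, $Z\le0.06<1/\sqrt3-1/2$ with probability at least $2/3$. ∎

From now on, $\mathcal G$ is any list of sign vectors satisfying (2) and (3).

**Proposition 14.** *Let $K=q^2b$. One can construct sets $\mathcal A,\mathcal S\subset\mathbb Q^K$, each closed under negation and of size at most $8^q|\mathcal G|$, such that $|\langle a,\sigma\rangle|\le1$ for all $a\in\mathcal A$ and $\sigma\in\mathcal S$, and*
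$$\|w\|_{\mathcal A}\,\|z\|_{\mathcal S}\ge\frac{\langle w,z\rangle}{16\sqrt b}\quad\text{for all }w,z\in\mathbb R^K.\tag{4}$$
*In particular, both sets span $\mathbb R^K$.*

*Proof.* We first build sets $\mathcal V,\mathcal N\subseteq\{0,\pm1\}^{q^2}$ with three properties:

- both are invariant under changing the sign of any coordinate;
- $|\langle a,\sigma\rangle|\le1$ for $a\in\mathcal V$ and $\sigma\in\mathcal N$;
- $\|w\|_{\mathcal V}\|z\|_{\mathcal N}\ge\langle w,z\rangle$ for all $w,z$.

Start in dimension one with $\mathcal V=\mathcal N=\{\pm1\}$. Double the dimension by setting
$$\mathcal V'=(\mathcal N\times\{0\})\cup(\{0\}\times\mathcal N),\qquad\mathcal N'=\mathcal V\times\mathcal V .$$
The three properties persist, since $\|(w_1,w_2)\|_{\mathcal V'}=\max_i\|w_i\|_{\mathcal N}$ and $\|(z_1,z_2)\|_{\mathcal N'}=\sum_i\|z_i\|_{\mathcal V}$. Two doublings at most square the quantity $4\max\{|\mathcal V|,|\mathcal N|\}$, which starts at $8$. In dimension $q^2$, both sets therefore have size at most $8^q$.

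Now define
$$\mathcal A=\{a\otimes g:a\in\mathcal V,\ g\in\mathcal G\},\qquad
\mathcal S=\Big\{\frac{\sigma\otimes(f\circ g)}{4\sqrt b}:\sigma\in\mathcal N,\ g\in\mathcal G\Big\}.$$
The bound on inner products follows from (3).

Split $w\in\mathbb R^K$ into blocks $w_i\in\mathbb R^b$, and put $\bar w=(|w_i|)_i$. The function $\|\cdot\|_{\mathcal V}$ is convex, depends only on the absolute values of the coordinates, and is monotone in them. Jensen's inequality and (2) give
$$\|w\|_{\mathcal A}=\max_g\big\|(|\langle g,w_i\rangle|)_i\big\|_{\mathcal V}\ge\big\|(\mathbb E_g|\langle g,w_i\rangle|)_i\big\|_{\mathcal V}\ge\tfrac12\|\bar w\|_{\mathcal V}.$$
Since $|f\circ z_i|=|z_i|$, the same argument gives $\|z\|_{\mathcal S}\ge\|\bar z\|_{\mathcal N}/(8\sqrt b)$. Finally,
$$\|\bar w\|_{\mathcal V}\|\bar z\|_{\mathcal N}\ge\sum_i|w_i||z_i|\ge\langle w,z\rangle .$$
This proves (4). Taking $w=z$ shows that both sets span. ∎

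Consider a formula whose clauses are divided into $k\le qb$ groups. A *label* is a group together with an assignment to its variables that satisfies all its clauses. Assume that each group has a label, and let $W$ be the set of labels. Two labels *conflict* if they give some variable different values.

**Proposition 15.** *There is a game with at most $3|W|^28^q|\mathcal G|$ actions per player, constructible in time polynomial in this bound and the formula length, with the following properties.*

*(a) If the formula is satisfiable, the game is $k$-perfect.*

*(b) If every conflict-free set of labels misses at least $\rho k$ groups, then every mixed portfolio of size at most $K=q^2b$ has $ex_{PES}\ge\rho\Delta/(36\sqrt b)$.*

*Proof.* Each row is a pair $(\xi,z)$, where $\xi$ is a distribution on $W$ and $z\in\mathbb R^K$. Write $e_u$ for the point mass at $u$. The rows are:

- a *label row* $(e_u,0)$ for each $u\in W$;
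- a *conflict row* $(\frac12(e_u+e_{u'}),a)$ for each conflicting pair $u,u'$ and each $a\in\mathcal A$.

Define $d(\xi)\in\mathbb R^{qb}$ as follows. For $i\le k$, its $i$-th entry is the mass that $\xi$ gives to the labels of group $i$, minus $1/k$. Its other entries are $0$. The columns, with their payoffs against $(\xi,z)$, are:

- a *label column* paying $\xi_u$, for each $u\in W$;
- a *test column* paying $\langle\sigma,z\rangle$, for each $\sigma\in\mathcal S$;
- a *balance column* paying $\frac12\langle\tau\otimes g,d(\xi)\rangle$, for each $\tau\in\{\pm1\}^q$ and $g\in\mathcal G$.

All payoffs lie in $[-1,1]$, so $\Delta\le2$. The test columns come in opposite pairs, so $v\le0$. A uniform mixture of one label row from each group guarantees $0$. Hence $v=0$, and every such mixture is optimal.

(a) Let $S$ be the $k$ labels of a satisfying assignment, and let $P$ consist of their label columns. Against the uniform mixture of $P$, the label rows of $S$ earn $1/k$. All other rows earn at most $1/(2k)$, because $S$ is conflict-free. So the only strategy that earns at least $1/k$ against every column of $P$ is the uniform mixture of the label rows of $S$. It is the only member of $X(P)$, and it is optimal in the full game. This part does not use (2).

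(b) The payoff vector is an affine function of $(\xi,z)$. This function is injective, because the label columns determine $\xi$ and $\mathcal S$ spans $\mathbb R^K$. We may therefore identify $R$ with the convex hull of the pairs.

By Theorem 5(a), some $x\in X(P)$ gives a point $(\xi,z)$ in a face $F$ of dimension less than $K$. All rows used by $x$ lie in $F$. Let $\omega$ be the total weight of $x$ on conflict rows. Note that $F$ contains no set of the form $\{\mu\}\times\mathcal A$, since such a set has affine dimension $K$.

*Test columns.* Suppose $\omega>0$, and let $F$ be the set of maximizers of $(\xi',z')\mapsto\langle\psi,\xi'\rangle+\langle w,z'\rangle$. Since $F$ contains a conflict row but no set $\{\mu\}\times\mathcal A$, we have $w\ne0$. Every conflict row $(\mu,a)$ in $F$ satisfies $\langle w,a\rangle=\|w\|_{\mathcal A}>0$, because $(\mu,a')$ is a row for every $a'\in\mathcal A$. Thus $\langle w,z\rangle=\omega\|w\|_{\mathcal A}$. By (4), $\|z\|_{\mathcal S}\ge\omega/(16\sqrt b)$. So some test column holds $x$ to at most $-\omega/(16\sqrt b)$. This conclusion is also true when $\omega=0$.

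*Balance columns.* Suppose $F$ contained two conflicting label rows. It would contain their midpoint $(\mu,0)$, which is also the midpoint of $(\mu,a)$ and $(\mu,-a)$ for every $a\in\mathcal A$. As a face, it would then contain $\{\mu\}\times\mathcal A$. So the label rows in $F$ are conflict-free, and they miss at least $\rho k$ groups.

These groups receive total mass at most $\omega$ under $\xi$. The entries of $d=d(\xi)$ sum to zero, so $\|d\|_1\ge2(\rho-\omega)$. Split $d$ into $q$ blocks $d_i\in\mathbb R^b$. By (2),
$$\max_{\tau,g}\langle\tau\otimes g,d\rangle=\max_g\sum_i|\langle g,d_i\rangle|\ge\frac12\sum_i|d_i|\ge\frac{\|d\|_1}{2\sqrt b}.$$
So some balance column holds $x$ to at most $-(\rho-\omega)/(2\sqrt b)$.

Combining the two bounds gives
$$ex_{PES}(P)\ge\max\Big\{\frac{\omega}{16\sqrt b},\ \frac{\rho-\omega}{2\sqrt b}\Big\}\ge\frac{\rho}{18\sqrt b}\ge\frac{\rho\Delta}{36\sqrt b}.\qquad∎$$

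Duplicating rows or columns preserves both (a) and (b), so we can pad the game to any larger square size.

## C Proofs of Theorems 8 and 9

*Proof of Theorem 8.* Take a formula with $\ell\ge2$ clauses that is either satisfiable or $\rho$-far. Make each clause its own group, so that $k=\ell$ and $|W|\le7\ell$. A conflict-free set of labels extends to an assignment. In the far case it therefore misses at least $\rho k$ groups.

If $\gamma<1/2$, use the list $\mathcal G$ of length $b^2$ and put $\eta=(1-2\gamma)/2$. Otherwise use the sampled list of length $10^4b$ and put $\eta=(1-\gamma)/2$.

Let $C=C(\delta,\gamma)$ be a large integer and let $n\ge\ell^C$. The reduction takes $n=\ell^C$, while Observation 10 uses arbitrary large $n$. Let $q$ be the largest power of $2$ with $8^q\le n^\eta$. Let $b$ be the least power of $4$ with $q^2b\ge n^\gamma$. For $C$ large enough,
$$q\ge\frac{\eta\ln n}{2\ln8},\qquad 4\le b\le\frac{4n^\gamma}{q^2},\qquad k\le\min\{n^\delta,qb\}.$$
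In both cases $|\mathcal G|=O(n^{1-2\eta})$. The game of Proposition 15 thus has $O(\ell^2n^{1-\eta})$ actions per player, which is at most $n$ for large $C$. Pad it to size $n\times n$.

A satisfiable formula always gives an $n^\delta$-perfect game. For a $\rho$-far formula, provided (2) holds, every portfolio of size at most $n^\gamma$ has
$$ex_{PES}\ge\frac{\rho\Delta}{36\sqrt b}\ge\frac{\rho\Delta q}{72\sqrt{n^\gamma}}\ge\frac{\rho\eta}{300}\cdot\frac{\Delta\ln n}{\sqrt{n^\gamma}}.\qquad∎$$

*Proof of Theorem 9.* Let $\rho$ and $c_0$ come from Gap-ETH. For a small fixed $\epsilon$, let $b$ be the largest power of $4$ with $\rho/(72\sqrt b)\ge\epsilon$. Then $b=\Theta(\epsilon^{-2})$ and $4\le b\le\epsilon^{-2}$. Use the list $\mathcal G$ of length $b^2$.

Given a formula with $\ell$ clauses, let $q$ be the least power of $2$ with $q^2b\ge\ell$, and put $k=qb$. For large $\ell$ we have $q^2b\le4\ell$ and $k\le\ell$. Divide the clauses into $k$ groups of size at most $\lceil\ell/k\rceil\le\min\{q,2\ell/k\}$. If a group has no label, the formula is unsatisfiable and we stop.

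We have $|W|\le qb\,8^q$. In the far case, the groups missed by a conflict-free set contain at least $\rho\ell$ clauses, so there are at least $\rho k/2$ of them. The game of Proposition 15 has at most $3q^2b^42^{9q}$ actions per player. For large $\ell$, we can pad it to size $n=2^{10q}$. The construction takes time $2^{O(\sqrt\ell)}$.

A satisfiable formula gives a $k$-perfect game with $k=qb\le\ln n/\epsilon^2$. A far formula gives $ex_{PES}\ge\epsilon\Delta$ for all portfolios of size at most $q^2b=\Theta(\ln^2n/\epsilon^2)$. Finally,
$$n^{c\ln n/\epsilon^2}=2^{O(cq^2b)}=2^{O(c\ell)},$$
where the implied constants depend only on $\rho$. For small enough $c$, an algorithm with this running time contradicts Gap-ETH. ∎

## D Proof of Theorem 11

Normalize the payoffs to $[0,1]$, so that $\Delta=1$. Among the points $r\in R$ with $s(r)=v$, compute one with the largest coordinate sum. It is undominated, so its carrier $F$ is efficient. If $\dim F<k$, Theorem 5(b) gives exploitability $0$. We may therefore assume $k<m$. Put
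$$\lambda=\sqrt{\frac{k\ln n}{72\ln m}},\qquad\tau=\frac1{mn},\qquad\zeta=\frac{\tau^2}{32m}.$$

**The potential.** The algorithm maintains an efficient face $F$ with row set $I$, a point $r\in F$, and a vector $\theta\in\mathbb R^n$, initially $0$. Define
$$\Psi(F,r,\theta)=\frac{1}{\ln n}\ln\sum_{j=1}^ne^{\lambda(v-r_j)}+\frac1{\ln m}\ln\sum_{i\in I}e^{\langle\theta,U_i-r\rangle}.$$
The first term is nonnegative because $s(r)\le v$. The second is nonnegative because $r$ is a mixture of the rows in $I$, so some exponent is nonnegative. Consequently,
$$0\le v-s(r)\le\Psi\cdot\frac{\ln n}{\lambda}.\tag{5}$$
Initially $\Psi\le2$. Replacing $F$ by a smaller face containing $r$ does not increase $\Psi$.

**Choosing a direction.** Suppose $d=\dim F\ge k$. Define probability vectors by $\alpha_j\propto e^{-\lambda r_j}$ for $j\le n$ and $\beta_i\propto e^{\langle\theta,U_i\rangle}$ for $i\in I$. From numerical approximations, compute multiples $\hat\alpha_j$ of $1/n$ and multiples $\hat\beta_i$ of $1/m$ with
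$$\alpha_j\le\hat\alpha_j\le\alpha_j+2/n,\qquad\beta_i\le\hat\beta_i\le\beta_i+2/m .$$
Each family sums to at most $3$, and $\hat\beta_i\ge1/m$.

Fix $i_0\in I$. Regard $u_i=U_i-U_{i_0}\in[-1,1]^n$ as column vectors, and put $C=\sum_{i\in I}\hat\beta_iu_iu_i^{\mathsf T}$. This matrix is positive semidefinite, has range $L(F)$, and satisfies $C_{jj}\le3$.

Gram–Schmidt orthogonalization for the form $C$ gives a rational $C$-orthogonal basis $\phi_1,\dots,\phi_d$ of $L(F)$. Rescale by powers of $2$ so that $Q_l=\phi_l^{\mathsf T}C\phi_l\in[1/4,1]$. Bessel's inequality for this form, applied to the $j$-th unit vector, gives
$$\sum_{l=1}^d\frac{(C\phi_l)_j^2}{Q_l}\le C_{jj}\le3.\tag{6}$$
Multiply (6) by $\hat\alpha_j$ and sum over $j$. Since $d\ge k$, we can pick $l$ such that $\phi=\phi_l$, $h=C\phi_l$ and $Q=Q_l$ satisfy $\sum_j\hat\alpha_jh_j^2\le9Q/k$. Then $h\in L(F)$ and
$$\langle\phi,h\rangle=Q,\qquad\sum_j\alpha_jh_j^2\le\frac{9Q}{k},\qquad\sum_i\beta_i\langle\phi,u_i\rangle^2\le Q.\tag{7}$$
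Moreover, $h_j^2\le3$ by (6), and $\langle\phi,u_i\rangle^2\le m$ because $\hat\beta_i\ge1/m$.

**The change in potential.** Let $g(t)=\Psi(F,\ r+th,\ \theta+t\phi/2)$ for $|t|\le\tau$. In this range, $|\lambda th_j|\le1$ and $|t\langle\phi,u_i\rangle/2|\le1$. We use the inequality $\ln\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2$, which holds for $|Y|\le1$.

By (7), the first logarithm in $\Psi$ changes by
$$\ln\sum_j\alpha_je^{-\lambda th_j}\le-\lambda t\langle\alpha,h\rangle+\frac{9\lambda^2Qt^2}{k}.$$
The second logarithm changes by
$$\ln\sum_i\beta_ie^{t\langle\phi,u_i\rangle/2}+\frac t2\langle\phi,U_{i_0}-r\rangle-t\langle\theta,h\rangle-\frac{Qt^2}{2}.$$
By (7), this is at most its first-order term plus $Qt^2/4-Qt^2/2$. Adding the two bounds with their weights gives
$$g(t)\le g(0)+g'(0)t+Qt^2\Big(\frac{9\lambda^2}{k\ln n}-\frac1{4\ln m}\Big)\le g(0)+g'(0)t-\frac{t^2}{32\ln m}.\tag{8}$$

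**The step.** The set $\{t\in[-\tau,\tau]:r+th\in F\}$ is an interval containing $0$. Find its endpoints by linear programming. Approximate $g'(0)$ to within $\zeta/(4m)$, and use the sign of the approximation to choose an endpoint $t$ with $g'(0)t\le\zeta/(4m)$. Replace $(r,\theta)$ by $(r+th,\ \theta+t\phi/2)$.

Call the step *full* if $|t|=\tau$, and *short* otherwise. After a short step, the new point lies on the relative boundary of $F$. We then replace $F$ by the carrier of that point, which is efficient and has smaller dimension.

Finally, round the state. Write $r=xU$ with $x$ supported on the current set $I$. Round $x$ to a distribution on $I$ whose entries are multiples of $2^{-B}$, and round $\theta$ to the same grid. The rounded point still lies in $F$. We show below that a polynomial $B$ makes the resulting change in $\Psi$ at most $\zeta/(4m)$.

**Termination and quality.** By (8), a full step lowers $\Psi$ by at least $\zeta-\zeta/(2m)\ge\zeta/2$. A short step raises it by at most $\zeta/(2m)$, and there are fewer than $m$ short steps. Thus $0\le\Psi\le2+\zeta/2<2.001$ throughout. After at most $m+5/\zeta$ steps, we reach $\dim F<k$. At that moment, (5) gives
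$$v-s(r)\le2.001\sqrt{\frac{72\ln m\ln n}{k}}\le17\sqrt{\frac{\ln m\ln n}{k}} .$$
Theorem 5(b), applied to $F$, produces the required portfolio.

**Bit complexity.** The vectors $\phi$ and $h$ are computed from $U$, $I$, $\hat\alpha$ and $\hat\beta$ alone. Their bit lengths are therefore bounded by a polynomial in the input size that does not depend on $B$. During the first $m+5/\zeta$ steps, the same is then true of $\ln(1+\|\theta\|_1)$.

In the maximum norm, $\Psi$ is Lipschitz in $(r,\theta)$ near the current state with constant $O(\lambda+n+\|\theta\|_1)$. Hence a polynomial $B$ gives the required rounding error, and all stored numbers have polynomial length. The weights $\alpha,\beta$ and the derivative $g'(0)$ are needed only to polynomially many bits. They can be evaluated to that precision in polynomial time, after subtracting the largest exponent in each sum. The whole algorithm therefore runs in polynomial time. ∎
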